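# Forecasting Using Weak Supervised Factors: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Padha & Lee [2025], the rate at which the Three-Pass Regression Filter (3PRF) approaches the infeasible factor forecast when (1) factors may be weak and (2) the target may depend on the idiosyncratic components of the predictors. The proof treats both settings at once, using one five-term identity and one least squares perturbation bound. We also find that a moment bound, which the original argument uses and regards as a consequence of its assumptions, has to be assumed. Given a weaker form of that bound, we obtain the original rate for all admissible factor strengths and remove two hypotheses from setting (2). Without it, we prove the theorem for a range of strengths and sample sizes, and show by a counterexample that it fails outside that range.

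**Keywords:** Weak factors, forecasting, supervision, three-pass regression filter, convergence rate.

**JEL Classification:** C18, C22, C38, C53

## 1 Introduction

Factor models are a standard way to forecast one variable from a large panel. Following Stock & Watson [2002] and Bai & Ng [2006], the target $y_{t+h}$ and the $N$ predictors $x_t$ are written as

$$y_{t+h}=\beta_0+\beta_f'f_t+u_{t+h},\tag{1.1}$$

$$x_t=\phi_0+\Phi_ff_t+\Phi_gg_t+\varepsilon_t.\tag{1.2}$$

The factors $f_t$ are relevant to the target and the factors $g_t$ are not. Principal components estimate both groups. The Three-Pass Regression Filter (3PRF) of Kelly & Pruitt [2015] uses proxy variables to estimate $f_t$ alone. Related supervised methods are studied by Groen & Kapetanios [2016] and Ahn & Bae [2022], who consider partial least squares, and by Barigozzi *et al.* [2026], who extend 3PRF to matrix-valued panels with strong factors.

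Padha & Lee [2025], henceforth PL, allow $\Phi_f'\Phi_f$ and $\Phi_g'\Phi_g$ to grow like $N^{\psi_f}$ and $N^{\psi_g}$, with $0<\psi_f,\psi_g\le1$. They also allow $u_{t+h}$ to depend on a few entries of $\varepsilon_t$. Their main result, Theorem 1, states that with $T$ observations the 3PRF forecast differs from $\beta_0+\beta_f'f_t$ by $O_p(\Xi^{-1})$, where

$$\Xi^{-1}\equiv\max\Big(T^{-1/2},\;N^{-\psi_f/2},\;N^{\psi_g/2-\psi_f},\;N^{\psi_g-\psi_f}T^{-1/2}\Big).$$

Their proof, the only one we know of, expands each matrix in the closed form of the forecast. It takes eight lemmas, and one of the expansions has 64 terms.

Our first contribution is a proof without these expansions. The forecast is the least squares fit of the target on a weighted average of the predictors. It is enough to show that this average is close to a fixed invertible transform of $f_t$, and a single identity does so.

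Our second contribution concerns the hypotheses. One term of the identity is quadratic in $\varepsilon$. PL control such terms by a weighted version of one of their moment assumptions, which they take to follow from the unweighted version. It does not follow, and **the theorem as printed is false in part of its range**. We therefore state the weighted bound as an assumption, in a weaker form than PL use, and prove the full rate under it. We also determine when the theorem holds without it.

Several ideas in the proof come from earlier work. Fan & Liao [2022] analyze factor estimates as weighted averages, equal to a transform of the factors plus noise. Their weights are independent of $\varepsilon$, whereas those of 3PRF are not, and this is the source of the quadratic term. Our identity is the counterpart of the decomposition of principal components in Bai & Ng [2002] and Bai [2003]. The regression step is the usual generated regressor argument, as in Bai & Ng [2006].

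Section 2 describes the estimator and Section 3 lists the assumptions. Section 4 states the results and compares the two proofs. Section 5 concludes, and Appendix A contains the proofs.

### 1.1 Definitions and notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\iota$ for a vector of ones, and $J_N\equiv I_N-\iota\iota'/N$. Limits are taken as $N,T\to\infty$ jointly. For vector series $a=(a_s)$ and $b=(b_s)$, define

$$\bar a\equiv\frac1T\sum_{s=1}^Ta_s,\qquad\|a\|^2\equiv\frac1T\sum_{s=1}^T|a_s|^2,\qquad\langle a,b\rangle\equiv\frac1T\sum_{s=1}^T(a_s-\bar a)b_s'.$$

The Cauchy–Schwarz inequality gives

$$|\bar a|\le\|a\|,\qquad|\langle a,b\rangle|\le\|a\|\,\|b\|.\tag{1.3}$$

The letters $s,r$ denote generic dates. The forecast date is $t$, and it may depend on $(N,T)$. We write

$$a=\mathcal O(c)\quad\text{if}\quad|a_t|+\|a\|=O_p(c).$$

Two rules are used throughout. If $\mathbb E|a_s|^2=O(c^2)$ uniformly in $s$, then $a=\mathcal O(c)$ by Markov's inequality. If $a=\mathcal O(c)$ and $A$ is a random matrix, common to all dates, with $|A|=O_p(c')$, then $Aa=\mathcal O(cc')$.

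## 2 The Estimator

Let $z_s$ be a vector of $L$ proxies. Every regression below includes an intercept.

**Algorithm 1: 3PRF**

| Pass | Description |
|---|---|
| 1 | For each $i$, regress $x_{is}$ on $z_s$ over time. Call the slope $\tilde\phi_i$. |
| 2 | For each $s$, regress $x_{is}$ on $\tilde\phi_i$ across predictors. Call the slope $\hat F_s$. |
| 3 | Regress $y_{s+h}$ on $\hat F_s$. Call the slope $\hat\beta$ and the fitted value at date $t$ $\hat y_{t+h,f}$. |

The slopes from Pass 1 are the rows of $\langle x,z\rangle\langle z,z\rangle^{-1}$. Define the index

$$p_s\equiv N^{-\psi_f}\langle z,x\rangle J_N(x_s-\phi_0).\tag{2.1}$$

Since $\langle p,z\rangle=N^{-\psi_f}\langle z,x\rangle J_N\langle x,z\rangle$, Pass 2 gives

$$\hat F_s=H_0+\langle z,z\rangle\langle p,z\rangle^{-1}p_s,\qquad H_0\equiv N^{-\psi_f}\langle z,z\rangle\langle p,z\rangle^{-1}\langle z,x\rangle J_N\phi_0.\tag{2.2}$$

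If $\langle p,z\rangle$ is nonsingular, then so is $\langle z,z\rangle$, because a constant series $\nu'z_s$ would give $\langle p,z\rangle\nu=0$. In that case $\hat F_s$ is an invertible affine function of $p_s$. Hence **$\hat y_{t+h,f}$ is the fitted value from regressing $y_{s+h}$ on a constant and $p_s$.**

## 3 Setup

We keep the numbering of PL and omit their Assumptions 7 and 10, which concern a later LASSO stage. Some items are listed only because our counterexample must satisfy them. The constant $M$ does not depend on $N$, $T$ or any index, and $v$ stands for $f$ or $g$.

**Assumption 1.** *(Data generating process). With $F_s=(f_s',g_s')'$ and $\Phi=(\Phi_f,\Phi_g)$,*

$$x_s=\phi_0+\Phi F_s+\varepsilon_s,\qquad y_{s+h}=\beta_0+\beta_f'f_s+\gamma'\varepsilon_s+\eta_{s+h},\qquad z_s=\lambda_0+\Lambda F_s+\zeta\varepsilon_s+\omega_s.$$

*The horizon, the numbers of factors and proxies, and the coefficients of the last two equations are fixed. The entries of $\beta_f$ are nonzero. Row $i$ of $\Phi$ is $\phi_i'=(\phi_{if}',\phi_{ig}')$, and $\phi_{ig}=0$ for $i\in S\equiv\{i:\gamma_i\ne0\}$.*

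**Assumption 2.** *(Factors, loadings and residuals).*

1. *$\mathbb E|F_s|^4\le M$, $\bar F$ has a constant probability limit, and $\langle F,F\rangle=\Delta_F+O_p(T^{-1/2})$.*
2. *$\mathbb E|\phi_i|^4\le M$, and $N^{-\psi_v}\Phi_v'\iota$ has a finite constant probability limit. With $\psi=\min(\psi_f,\psi_g)$,*
$$\Phi_v'J_N\Phi_v=N^{\psi_v}\mathcal P_v+O_p(N^{\psi_v/2}),\qquad\Phi_f'J_N\Phi_g=N^{\psi}\mathcal P_{fg}+O_p(N^{\psi/2}).$$
3. *$\mathbb E\varepsilon_{is}=0$ and $\mathbb E\varepsilon_{is}^8\le M$.*
4. *$\mathbb E\omega_s=0$, $\mathbb E|\omega_s|^4\le M$, $\bar\omega=O_p(T^{-1/2})$ and $\langle\omega,\omega\rangle=\Delta_\omega+O_p(T^{-1/2})$.*
5. *$\eta_{s+h}$ has mean zero given the information at date $s$, and is independent of $\phi_i$ and $\varepsilon_{is}$. Both $\eta_{s+h}$ and $f_s\eta_{s+h}$ have second moments at most $M$.*

Item 5 spells out two conventions of PL. The information at date $s$ includes the present and past of $y$, $F$ and $\varepsilon$, in line with their description of the optimal forecast. They also evaluate the second moment of $F_s\eta_{s+h}$ as a product of second moments (proof of their Lemma 1.5). We keep only its boundedness.

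**Assumption 3.** *(Dependence). Let $\sigma_{ij,sr}\equiv\mathbb E\varepsilon_{is}\varepsilon_{jr}$.*

1. *$|\sigma_{ij,sr}|\le\min(\bar\sigma_{ij},\tau_{sr})$, and (a) $\sum_{i,j}\bar\sigma_{ij}\le MN$, (b) $\sum_{s,r}\tau_{sr}\le MT$, (c) $\sum_{i,s}|\sigma_{ii,sr}|\le MN$, (d) $\sum_{i,s}|\sigma_{ij,ss}|\le MT$, (e) $\sum_{i,j,s,r}|\sigma_{ij,sr}|\le MNT$.*
2. *The sums (a) $\sum_{i,s}(\varepsilon_{is}\varepsilon_{ir}-\sigma_{ii,sr})$ and (b) $\sum_{i,s}(\varepsilon_{is}\varepsilon_{js}-\sigma_{ij,ss})$ have fourth moments at most $M(NT)^2$.*
3. *$\mathbb E|\sum_{i,s}\phi_{iv}(\varepsilon_{is}\varepsilon_{js}-\sigma_{ij,ss})|^2\le MN^{\psi_v}T$.*
4. *$\mathbb E|\sum_sF_s\omega_s'|^2\le MT$.*
5. *$\mathbb E|\sum_s\omega_s\varepsilon_{is}|^2\le MT$.*
6. *$\mathbb E|\sum_sF_s\varepsilon_{is}|^2\le MT$.*
7. *$\mathbb E|\Phi_v'\varepsilon_s|^2\le MN^{\psi_v}$.*

**Assumption 4.** *(Uncorrelated loadings and factors). $\mathcal P_{fg}=0$, and the nonrandom matrices $\mathcal P_f$ and $\Delta_F=\operatorname{diag}(\Delta_f,\Delta_g)$ are positive definite.*

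**Assumption 5.** *(Relevant proxies). $\Lambda=[\Lambda_f\;\;0]$ with $\Lambda_f$ square and nonsingular.*

These two assumptions make $G\equiv\Lambda_f\Delta_f\mathcal P_f$ invertible.

**Assumption 6.** *(Growth rates). $N^{1-\psi_f}/\min(T,\sqrt{NT})\to0$ and $\Xi\to\infty$.*

**Assumption 8.** *(Weak cross-sectional dependence). For each $j$, the bound $\mathbb E|\sum_s\varepsilon_{js}\varepsilon_{is}|^2\le MT$ holds for all but at most $M$ indices $i$.*

**Assumption 9.** *(Relevant idiosyncratic terms). $S$ has at most $M$ elements, and column $i$ of $\zeta$ is nonzero exactly when $i\in S$.*

Assumption 9 holds trivially when $\gamma=0$ and $\zeta=0$. Let $\mathcal W$ be the collection of scalar series from which the proxies are built: the constant 1, the entries of $f$ and $\omega$, and the series $\varepsilon_j$ for $j\in S$.

**Assumption W.** *(Weighted form of Assumption 3.2(a)). For every $w\in\mathcal W$ and every date $r$,*

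$$\mathbb E\Big|\sum_{i,s}w_s(\varepsilon_{is}\varepsilon_{ir}-\sigma_{ii,sr})\Big|^2\le M(N+T)^2.$$

Conditions of this kind are standard. With the factors as weights and the smaller bound $MNT$, this is Assumption F1 of Bai [2003]. Bai & Ng [2023] impose an analogous condition for weak loadings.

PL use the bound $MNT$ for all these weights without listing it as an assumption. For $F$ and $\omega$ it appears as items 1 and 2 of their Lemma 1, quoted from Kelly & Pruitt [2015]. For $\varepsilon_j$ they deduce it from Assumption 3.2 just before their equation (A3.1). That deduction moves the weights outside a signed sum. This is not valid, since the unweighted sum may be small only through cancellation.

**Remark 1.** Assumption W holds for all $N$ and $T$ if the array $\varepsilon$ is Gaussian, is independent of $(f,\omega)$, and has a covariance matrix with eigenvalues at most a constant $C$. This covers the errors simulated by PL.

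To see this, apply the Gaussian Poincaré inequality $\operatorname{Var}Y\le C\,\mathbb E|\nabla Y|^2$, valid for continuously differentiable functions $Y$ of $\varepsilon$ (Boucheron *et al.* [2013], Theorem 3.20). Let $Y$ be the sum in Assumption W. Given $(f,\omega)$ it has mean zero; for $w=\varepsilon_j$ this is because it is an odd polynomial. Moreover,

$$\tfrac13|\nabla Y|^2\le\Big|\sum_sw_s\varepsilon_s\Big|^2+|\varepsilon_r|^2\sum_sw_s^2+\sum_s(\varepsilon_s'\varepsilon_r-\mathbb E\varepsilon_s'\varepsilon_r)^2.$$

By the same inequality, $\varepsilon_s'\varepsilon_r$ has variance $O(N)$ and each entry of $\sum_sw_s\varepsilon_s$ has variance $O(T)$. The mean of that vector has norm at most $CT$. Hence $\mathbb EY^2=O(NT+T^2)$.

## 4 Theoretical Results

Define

$$y_t^*\equiv\beta_0+\beta_f'f_t,\qquad\kappa\equiv N^{1-\psi_f}/\sqrt T.$$

PL denote $y_t^*$ by $\mathbb E_ty_{t+h}$ when $\gamma=0$, and by $\mathbb E(y_{t+h}\mid F_t)$ otherwise. Their Theorem 1 asserts that $\hat y_{t+h,f}-y_t^*=O_p(\Xi^{-1})$ under either of the following, which we call the *original hypotheses*:

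- **(a)** Assumptions 1–6, $\kappa=O(1)$, $\gamma=0$ and $\zeta=0$.
- **(b)** Assumptions 1–6, 8 and 9, $\kappa=O(1)$, $T/N=O(1)$, $\gamma\ne0$ and $\zeta\ne0$.

**Theorem 1.** *Let Assumptions 1–6 and W hold, and let $\kappa=O(1)$. Suppose that either (a) $\gamma=0$ and $\zeta=0$, or (b) Assumption 9 holds. Then*

$$\hat y_{t+h,f}-y_t^*=O_p(\Xi^{-1}).$$

This is the rate of PL over their whole range of factor strengths and sample sizes. Part (b) needs neither Assumption 8 nor $T/N=O(1)$. The conclusions of their Theorems 3 and 4 follow as well.

**Corollary 1.1.** *Let $H_f\equiv\langle z,z\rangle\langle p,z\rangle^{-1}G$. Under the hypotheses of Theorem 1,*

$$\hat F_t-(H_0+H_ff_t)=O_p(\Xi^{-1}),\qquad\hat\beta-(H_f')^{-1}\beta_f=O_p(\Xi^{-1}).$$

Here $H_0$ and $H_f$ are the matrices of PL, and $(H_f')^{-1}$ is their $G_\beta$. The next two theorems describe what happens without Assumption W.

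**Theorem 2.** *Let the original hypotheses (a) or (b) hold, and let $\kappa\to0$. Then*

$$\hat y_{t+h,f}-y_t^*=O_p(\Xi^{-1}+\kappa).$$

The original statement therefore holds without Assumption W whenever $\kappa\,\Xi=O(1)$. This is automatic if $\psi_f=1$ or $\psi_g=1$.

**Theorem 3.** *Fix $\psi_f,\psi_g\in(0,1]$. Take any sequence of sample sizes with $N$ divisible by 8 and $T$ even that satisfies Assumption 6 and $\kappa=O(1)$, and any dates $t\le T$. There is a model satisfying the original hypotheses (a) in which*

$$|\hat y_{t+h,f}-y_t^*|=\sqrt2\,\kappa+O_p(\Xi^{-1}).$$

*If $T/N=O(1)$, the same is true of the original hypotheses (b).*

Along such sequences, the original hypotheses thus imply the rate $\Xi^{-1}$ if and only if $\kappa\,\Xi=O(1)$. For example, take $N=T$ and $\psi_f=\psi_g=1/2$. The original statement predicts an error of order $N^{-1/4}$, while the absolute error in Theorem 3 converges in probability to $\sqrt2$. Any proof covering the full range must add a hypothesis.

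### 4.1 Discussion and Comparison with the Original Proof

PL find the limit of each matrix in the closed form of the forecast. Their Lemmas 1, 2, 3 and 6 list 43 bounds. These are inserted into expansions in Lemmas 4 and 5 for part (a), and again in Lemmas 7 and 8 for part (b). Three observations remove most of this work.

First, the matrix with 64 terms is $\langle p,p\rangle$, as PL note in their Lemma 8. The other matrices to be expanded are covariances of $p$ with $z$ and with the target. Once $p$ is approximated in mean square, (1.3) controls all of them. No separate bounds are needed for the cubic and quartic terms that arise from multiplying them out.

Second, $\Xi^{-1}$ already dominates the size of $N^{-\psi_f}\Phi'J_N\varepsilon_s$ at a single date. We therefore need no gain from averaging this series over time, and (1.3) handles its covariance with any proxy. This is why Assumptions 3.1(d), 3.2(b) and 3.3 drop out.

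Third, we do not expand $z$ inside the main identity. Its idiosyncratic part only adds finitely many weights to $\mathcal W$, so parts (a) and (b) have the same proof.

## 5 Conclusion

The convergence rate of 3PRF with weak factors follows from one identity for the index behind the forecast. All terms of the identity but one are controlled by the original assumptions. The remaining term reflects the use of the same errors to estimate the weights and to form the index. A standard weighted moment bound makes it of order $\Xi^{-1}$ at most, and without such a bound it can make the forecast inconsistent. We have not treated the implied predictor coefficients or the LASSO stage studied by PL.

## Appendix A

Section A1 proves three lemmas. Section A2 deduces Theorems 1 and 2 and Corollary 1.1. Section A3 constructs the counterexample and is not needed for the other results. No result of PL or of Kelly & Pruitt [2015] is used.

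### A1 Supplementary Lemmas

In this section Assumptions 1–6 and 9 hold, and Assumption W is not imposed. The estimator does not depend on $\lambda_0$, so we set $\lambda_0=0$. Put $u_s\equiv\gamma'\varepsilon_s+\eta_{s+h}$, indexing the error in (1.1) by the date of the predictors. The series $F$, $z$ and $u$ have bounded second moments, so each is $\mathcal O(1)$.

**Lemma 1.** *The quantities $\langle z,F\rangle-[\Lambda_f\Delta_f\;\;0]$, $\bar u$ and $\langle f,u\rangle$ are $O_p(T^{-1/2})$.*

*Proof:* For $j\in S$, the time averages of $\varepsilon_{js}$, $\omega_s$, $F_s\varepsilon_{js}$ and $F_s\omega_s'$ are $O_p(T^{-1/2})$ by Assumptions 3.1(b), 2.4, 3.6 and 3.4, respectively. So are those of $\eta_{s+h}$ and $f_s\eta_{s+h}$: by Assumption 2.5, each of these series has mean zero and bounded variance, and is uncorrelated at lags $h$ and beyond.

Since $\bar F=O_p(1)$, it follows that $\bar u$, $\langle f,u\rangle$ and $\langle\zeta\varepsilon+\omega,F\rangle$ are $O_p(T^{-1/2})$. Finally, $\langle z,F\rangle=\Lambda\langle F,F\rangle+\langle\zeta\varepsilon+\omega,F\rangle$, and Assumptions 2.1, 4 and 5 apply to the first term. ∎

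**Lemma 2.** *Let $q_s\equiv N^{-\psi_f}\langle z,\varepsilon\rangle\varepsilon_s$. Then $p=Gf+q+\mathcal O(\Xi^{-1})$.*

*Proof:* Set

$$P\equiv N^{-\psi_f}\Phi'J_N\Phi,\qquad d_s\equiv N^{-\psi_f}\Phi'J_N\varepsilon_s,\qquad m_s\equiv N^{-1/2}\iota'\varepsilon_s.$$

Substituting $x_s-\phi_0=\Phi F_s+\varepsilon_s$ in both places in (2.1) gives

$$p_s=\langle z,F\rangle PF_s+\langle z,F\rangle d_s+\langle z,d\rangle F_s-N^{-\psi_f}\langle z,m\rangle m_s+q_s.\tag{A1.1}$$

For the first term, Lemma 1 and Assumptions 2.2 and 4 give

$$\langle z,F\rangle P=\begin{bmatrix}\Lambda_f\Delta_f+O_p(T^{-1/2})&O_p(T^{-1/2})\end{bmatrix}\begin{bmatrix}\mathcal P_f+O_p(N^{-\psi_f/2})&O_p(N^{-\psi_f/2})\\O_p(N^{-\psi_f/2})&O_p(N^{\psi_g-\psi_f})\end{bmatrix}.$$

This product is $[G\;\;0]+O_p(\Xi^{-1})$, so the first term is $Gf+\mathcal O(\Xi^{-1})$.

Next, $m=\mathcal O(1)$ by Assumption 3.1(a). By Assumptions 3.7 and 2.2, and because $\psi_v\le1$,

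$$\Phi_v'J_N\varepsilon=\Phi_v'\varepsilon-N^{-1/2}(\Phi_v'\iota)\,m=\mathcal O(N^{\psi_v/2})+\mathcal O(N^{\psi_v-1/2})=\mathcal O(N^{\psi_v/2}).$$

Hence $d=\mathcal O(N^{-\psi_f/2}+N^{\psi_g/2-\psi_f})=\mathcal O(\Xi^{-1})$. By (1.3), the second and third terms of (A1.1) are $\mathcal O(\Xi^{-1})$ and the fourth is $\mathcal O(N^{-\psi_f})$. ∎

**Lemma 3.** *Suppose that $q_t=O_p(1)$ and $\|q\|=O_p(c)$, where $\Xi^{-1}\le c\to0$. Then the three passes are well defined with probability approaching one, and*

$$\hat y_{t+h,f}-y_t^*=\beta_f'G^{-1}q_t+O_p(c).$$

*Proof:* Write $\tilde f\equiv G^{-1}p=f+\rho$. By Lemma 2, $\|\rho\|=O_p(c)$ and $\rho_t=G^{-1}q_t+O_p(c)$. By (1.3) and Lemma 1,

$$\langle\tilde f,\tilde f\rangle\xrightarrow{p}\Delta_f,\qquad\langle p,z\rangle\xrightarrow{p}G\Delta_f\Lambda_f'.$$

Both limits are nonsingular. By Section 2, with probability approaching one the passes are well defined and the forecast is the fit of $y_{s+h}$ on a constant and $\tilde f_s$.

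Now $y_{s+h}=\beta_0+\beta_f'\tilde f_s+(u_s-\beta_f'\rho_s)$. By Lemma 1 and (1.3), the slope $\tilde\beta$ of this regression satisfies

$$\tilde\beta-\beta_f=\langle\tilde f,\tilde f\rangle^{-1}\big(\langle f,u\rangle+\langle\rho,u\rangle-\langle\tilde f,\rho\rangle\beta_f\big)=O_p(c).\tag{A1.2}$$

The fitted value satisfies

$$\hat y_{t+h,f}-y_t^*=\beta_f'\rho_t+(\bar u-\beta_f'\bar\rho)+(\tilde\beta-\beta_f)'(\tilde f_t-\bar f-\bar\rho).$$

The last two terms are $O_p(c)$, since $\tilde f_t=O_p(1)$. ∎

### A2 Proofs of Theorems 1 and 2 and Corollary 1.1

It remains to bound $q$. For $w\in\mathcal W$, let $A_w\equiv T^{-1}\sum_sw_s\varepsilon_s$. By Assumptions 1, 5 and 9, each row of $\langle z,\varepsilon\rangle$ is a linear combination of the boundedly many vectors $A_w'$. The coefficients are $O_p(1)$, the only random ones being the entries of $-\bar z$.

**Proof of Theorem 1.** For each date $r$,

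$$TA_w'\varepsilon_r=\sum_{i,s}w_s(\varepsilon_{is}\varepsilon_{ir}-\sigma_{ii,sr})+\sum_{i,s}w_s\sigma_{ii,sr}.$$

The first sum has $L^2$ norm $O(N+T)$ by Assumption W. The second has $L^2$ norm $O(N)$ by Minkowski's inequality and Assumption 3.1(c). Both bounds are uniform in $r$. Hence $A_w'\varepsilon=\mathcal O(1+N/T)$, and

$$q=\mathcal O(N^{-\psi_f}+\kappa T^{-1/2})=\mathcal O(\Xi^{-1}).$$

Lemma 3 with $c=\Xi^{-1}$ proves both parts. ∎

**Proof of Theorem 2.** If $w$ is the constant, an entry of $\omega$ or an entry of $f$, then $\mathbb E|A_w|^2=O(N/T)$ by Assumption 3.1(b), 3.5 or 3.6. The weights $w=\varepsilon_j$ occur only in case (b). For these, Assumptions 8 and 2.3 give $\mathbb E|A_w|^2=O(N/T+1)$, which is $O(N/T)$ because $T/N=O(1)$.

Thus $|\langle z,\varepsilon\rangle|=O_p(\sqrt{N/T})$. Since $\varepsilon=\mathcal O(\sqrt N)$, we have $q=\mathcal O(\kappa)$. Apply Lemma 3 with $c=\Xi^{-1}+\kappa$. ∎

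**Proof of Corollary 1.1.** By (2.2), $\hat F_s=H_0+H_f(f_s+\rho_s)$, and so $\hat\beta=(H_f')^{-1}\tilde\beta$. We have shown that $\rho_t$ and $\tilde\beta-\beta_f$ are $O_p(\Xi^{-1})$, and that $\langle p,z\rangle$ has a nonsingular limit. It is therefore enough that $\langle z,z\rangle$ and its inverse be $O_p(1)$.

The first bound follows from (1.3). The second holds because $|\langle f,z\rangle\nu|^2\le\|f\|^2\,\nu'\langle z,z\rangle\nu$ for every vector $\nu$, and $\langle f,z\rangle$ has a nonsingular limit. ∎

### A3 Proof of Theorem 3

We arrange the errors in pairs of opposite sign, so that the unweighted sums in Assumption 3.2 vanish. We then align $\varepsilon_t$ with the sampling error $\langle\varepsilon,f\rangle$ of Pass 1.

*Construction.* Let $\ell=T/2$ and $k=\lceil t/2\rceil$. Take fair random signs $\xi_1,\dots,\xi_\ell$ and $g_1,\dots,g_T$, and standard normal variables $e_{ja}$ for $2\le j\le N/2$ and $a\in\{1,\dots,\ell\}\setminus\{k\}$, all independent. Set $e_{1a}=0$ for every $a$, and

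$$e_{jk}=\frac1{\sqrt{\ell-1}}\sum_{a\ne k}\xi_ae_{ja}.$$

Define

$$f_s=(-1)^s\xi_{\lceil s/2\rceil},\qquad\varepsilon_{is}=(-1)^{i+s}e_{\lceil i/2\rceil,\lceil s/2\rceil},$$

$$\phi_{if}=(-1)^{\lceil i/2\rceil}N^{(\psi_f-1)/2},\qquad\phi_{ig}=(-1)^{\lceil i/4\rceil}N^{(\psi_g-1)/2}\,\mathbb 1\{i>8\}.$$

Let the intercepts, $\eta$ and $\omega$ be zero, and let $y_{s+h}=z_s=f_s$. In case (a), $\gamma=0$ and $\zeta=0$. In case (b), let $\gamma=\zeta'$ be the first unit vector, which gives the same data because $\varepsilon_{1s}=0$.

*The original hypotheses hold.* Given $\xi$, the rows $e_{j\cdot}$ with $j\ge2$ are independent and have standard normal entries. Assumptions 1, 2, 4, 5 and 9 follow directly, with $\Delta_F=I_2$ and $\mathcal P_f=\mathcal P_g=G=1$. We check the others in turn.

- Distinct entries of $e$ are uncorrelated, since $\mathbb E\xi_a=0$. So $|\sigma_{ij,sr}|\le1$, and it vanishes unless $\lceil i/2\rceil=\lceil j/2\rceil$ and $\lceil s/2\rceil=\lceil r/2\rceil$. This gives Assumption 3.1.
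- The pairing gives $\sum_s\varepsilon_s=0$, $\iota'\varepsilon_s=0$ and $\Phi'\varepsilon_s=0$. The sums in Assumptions 3.2, 3.3 and 3.7 therefore vanish. Those in Assumptions 3.4 and 3.5 vanish because $\omega=0$.
- From the definition of $e_{jk}$,
$$\frac1T\sum_sf_s\varepsilon_s=(-1)^t\theta\,\varepsilon_t,\qquad\theta\equiv\frac{\sqrt{\ell-1}+\xi_k}{\ell}=\sqrt{2/T}+O(T^{-1}).\tag{A3.1}$$
This gives Assumption 3.6 for $f$. For $g$ it follows from independence.
- For $j\ne j'$, the sum $e_{jk}e_{j'k}+\sum_{a\ne k}e_{ja}e_{j'a}$ has $L^2$ norm at most $1+\sqrt{\ell-1}$. This gives Assumption 8.

*The forecast error.* Since $\bar f=0$, equation (A3.1) gives $q_s=(-1)^t\theta N^{-\psi_f}\varepsilon_t'\varepsilon_s$. As $|\varepsilon_t|^2=N+O_p(\sqrt N)$ and $\kappa=O(1)$,

$$|q_t|=\sqrt2\,\kappa+O_p\big(\kappa(N^{-1/2}+T^{-1/2})\big)=\sqrt2\,\kappa+O_p(\Xi^{-1}).$$

If $a=\lceil s/2\rceil\ne k$, then $\varepsilon_t'\varepsilon_s=\pm2\sum_{j\ge2}e_{jk}e_{ja}$. Given $\xi$, the summands are independent, with mean $\xi_a/\sqrt{\ell-1}$ and variance at most 2. Hence $\mathbb E(\varepsilon_t'\varepsilon_s)^2=O(N^2/T+N)$. At the two remaining dates this moment is $O(N^2)$. Therefore

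$$\mathbb E\|q\|^2=O\big(N^{-2\psi_f}T^{-1}(N^2/T+N)\big)=O\big(\kappa^2(T^{-1}+N^{-1})\big)=O(\Xi^{-2}).$$

Lemma 3 with $c=\Xi^{-1}$ now gives $\hat y_{t+h,f}-y_t^*=q_t+O_p(\Xi^{-1})$. ∎

**Remark 2.** In case (a), failure does not require a special date or any dependence between errors and factors. Let $N=T$ and $\psi_f=\psi_g=1/2$, and replace the array $e$ by $e_{ja}=\alpha_j\pi_a$, where the $\alpha_j$ and $\pi_a$ are new independent fair signs. The first two checks above still apply, and Assumption 3.6 holds by independence.

Put $b_s=(-1)^s\pi_{\lceil s/2\rceil}$ and $U=\sqrt T\langle f,b\rangle$, which converges in distribution to $N(0,2)$. Lemma 2 gives $p=f+Ub+\mathcal O(N^{-1/4})$. Regressing $f$ on $p$, we obtain at every date

$$\hat y_{t+h,f}-y_t^*=\frac{Ub_t-U^2f_t}{1+U^2}+o_p(1),$$

which does not converge to zero in probability.
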